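# A CONTINUOUS-TIME NETWORK FLOW PROBLEM WITH CYCLES AND REAL TIME LAGS: A FINITE ALGORITHM FOR REGULAR DATA

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction and Review of the Literature.

This paper gives a finite, exact algorithm for the continuous-time flow problem of Joneja and Roundy on an arbitrary directed network with arbitrary real time lags. In that problem each node is an interval of time along which supplies and demands are spread. Material may be stored at nodes or sent over arcs, both without limit. The demands must be met with as little initial stock as possible.

The main theorem of Joneja and Roundy (their Theorem 2) gives a finite algorithm for trees without lags. It assumes that the cumulative supplies are continuous and belong to a class of non-oscillating functions, called regular. They name undirected cycles and time lags as the two extensions that their scheduling application needs.

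We keep their assumptions on the supplies and add two that are vacuous in their setting. The regular class must be closed under shifts by the lags. The time intervals must also be compatible with the lags, as they are whenever the horizon is common and the lags are non-negative. Under these assumptions we prove the following.

1. A finite algorithm computes an optimal cut and continuous, regular optimal flows (Theorem 2). Directed circuits, negative lags and incommensurable lags are all allowed.
2. Suppose that the network is connected and has $M$ arcs, and that the cumulative supplies have $B$ polynomial pieces in all, of degree at most $d$. Then optimal flows with $2^{O(M)}d^2B$ pieces are computed in $2^{O(M)}d^{O(1)}B^4$ real operations, counting root extraction as one operation (Theorem 3). Neither bound depends on the lags or the horizon.
3. Already for $d=2$ there are instances in which every piecewise analytic optimal flow has $\Omega(2^{M/4}B)$ pieces (Theorem 4). For fixed $d\ge2$ our bound on the number of pieces is therefore tight up to the constant in the exponent.

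The first two results extend to continuous, regular cumulative arc capacities (Theorem 5). For classes that contain the linear functions and are closed under all shifts and reflections, such as the piecewise analytic functions, we obtain two further finite algorithms. One computes earliest arrival flows when storage is unlimited. The other handles capacitated networks with continuous, regular, strictly positive storage bounds (Theorem 6).

### Review of the Literature.

Anderson, Nash and Philpott (1982) proved a continuous-time max-flow, min-cut theorem and proposed an augmenting path method. Philpott (1990) extended the theorem to lags. These results concern measurable flows, which need not have a finite description. Joneja and Roundy conjectured that an assumption like regularity would make such methods, or similar ones, finite. Theorem 6 gives a finite algorithm for that model when storage bounds are positive, although not an augmenting path algorithm.

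The closest structural result is due to Pullan (1997); see also Theorem 3 of Koch and Nasrabadi (2014). A feasible minimum-cost flow problem with piecewise analytic data, rational lags and a rational horizon has a piecewise analytic optimum. Pullan allows costs and zero storage, which we do not. His method uses the rationality of the lags to pass to a larger problem, whose size depends on the lags and the horizon.

Exact algorithms are known when rates are piecewise constant. Ogier (1988) treats zero lags. Hoppe and Tardos (2000) and Sheridan and Chawla (2024) give strongly polynomial algorithms for lags and unlimited storage in discrete time, and Fleischer and Tardos (1998) carry methods of this kind to continuous time. Weiss (2008) gives a finite simplex method for separated continuous linear programs with linear data and no lags, and Sourd (2005) solves the cut problem on trees by dynamic programming. For nonlinear supplies and general real lags we know of no earlier finite algorithm, and of no proof that finitely many pieces suffice. Bläsius et al (2023) prove exponential lower bounds on the number of pieces when storage is forbidden. Our lower bound holds with unlimited storage.

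We use the lattice argument of Topkis (1978), and the reduction of discrete scheduling costs to minimum cuts (Picard (1976), Möhring et al (2001)). Certificates built from chains are familiar in submodular optimization; see Hoppe and Tardos (2000) and Bach (2019). The new ingredient is a particular finite polygonal chain of cuts, called a sweep, along which the optimal flows can be read off.

### Overview of the Paper.

Section 2 states the problem. Section 3 shows that a sweep determines optimal flows, and Section 4 constructs a sweep. Section 5 contains the bounds for piecewise polynomial data. Section 6 adds capacities, and Section 7 concludes.

## Section 2. Problem Formulation and Preliminaries.

The network has nodes $1,\dots,N$ and $M\ge1$ arcs. Parallel arcs are allowed, but loops are not. Node $n$ owns an interval $[\alpha_n,\beta_n]$, called *bar* $n$. Material that enters arc $a=(m,n)$ at time $t$ arrives at time $t+p_a$, where $p_a\in\mathbb R$ is the *lag*. The compatibility assumption is
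$$\alpha_n\le\alpha_m+p_a\quad\text{and}\quad\beta_n\le\beta_m+p_a\qquad\text{for every arc }a=(m,n).\tag{1}$$
In scheduling terms, (1) holds when $\alpha$ and $\beta$ are the earliest and latest schedules.

We fix a class $\mathcal C$ of real functions, called *regular*. Properties I–V are those of Joneja and Roundy.

**Property I.** Constant functions are regular.

**Property II.** Sums and differences of regular functions are regular.

**Property III.** A regular function stays regular when it is set to zero on an interval.

**Property IV.** Regular functions have locally bounded variation.

**Property V.** No regular function alternately rises and falls, strictly, along an infinite bounded monotone sequence.

**Property VI.** If $f(t)$ is regular, then so is $f(t\pm p_a)$ for every arc $a$.

Restrictions of regular functions to intervals are also called regular. By Properties II and III, finitely many regular pieces can be patched into a regular function. The piecewise polynomials form such a class. So do the piecewise analytic functions, where each piece is analytic in a neighborhood of its closed interval.

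**Lemma 1.** *A continuous regular function on a compact interval consists of finitely many weakly monotone pieces.*

**Proof.** By compactness it suffices to show that the function is monotone on a small interval on each side of any point $w$. Otherwise there are strict rises and strict falls arbitrarily close to $w$ on one side. Choose a sequence that tends monotonically to $w$ and exhibits infinitely many of each. Deleting repeated values and keeping only the turning points contradicts Property V. □

An algorithm is *finite* if it uses finitely many of the following operations:

- real arithmetic and comparisons;
- evaluating, adding, subtracting, shifting and patching regular functions;
- finding the pieces in Lemma 1, and finding where a monotone piece attains a given value.

Apart from the shifts, the tree algorithm uses operations of the same kind.

We are given continuous regular functions $s(n,t)$ with $s(n,\alpha_n)=0$, the cumulative net supplies. The unknowns are the stocks $x(n,t)$ and the cumulative amounts $y(a,t)$ that have entered the arcs. Problem (P) is to minimize $\sum_n[x(n,\alpha_n)+x(n,\beta_n)]$ subject to
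$$x(n,t)=x(n,\alpha_n)+s(n,t)+\sum_{a\text{ into }n}y(a,t-p_a)-\sum_{a\text{ out of }n}y(a,t)\quad\text{on bar }n,\tag{2}$$
$$\text{for }a=(m,n):\ y(a,t)\text{ is non-decreasing, zero for }t\le\alpha_m,\text{ and constant for }t\ge\beta_n-p_a,\tag{3}$$
$$x(n,t)\ge0\quad\text{on bar }n.\tag{4}$$
Our solutions will be optimal among all functions that satisfy (2)–(4), regular or not.

A *subtree* $\tau$ is a subgraph that is a tree when directions are ignored. Single nodes count as subtrees. The *offsets* $\pi^\tau_n$, $n\in\tau$, are zero at the lowest-numbered node and satisfy $\pi^\tau_n=\pi^\tau_m+p_a$ for each arc $a=(m,n)$ of $\tau$. Let
$$\phi_\tau(t)=\sum_{n\in\tau}s(n,t+\pi^\tau_n)$$
on the interval, possibly empty, where all terms are defined. By Lemma 1 we can choose a finite subset $Z_\tau$ of that interval, including its ends, such that $\phi_\tau$ is monotone between consecutive points. The *critical times* of bar $n$ are
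$$Z_n=\{t+\pi^\tau_n:\ \tau\ni n,\ t\in Z_\tau\}.$$
By construction,
$$\phi_\tau\text{ is monotone on any interval in whose interior }t+\pi_n^\tau\text{ avoids }Z_n,\text{ for some fixed }n\in\tau.\tag{5}$$

**Notation**

- $Q$: the number of subtrees. We have $\max(N,M)\le Q\le N+2^M$.
- $X=\sum_n x(n,\alpha_n)$: the total initial stock.
- $1_A$: the indicator vector of the node set $A$. The vector of ones is $\mathbf 1$.
- $C\vee D$, $C\wedge D$: the componentwise maximum and minimum.

## Section 3. Duality, Cuts and Sweeps.

A *cut* is a vector $C$ with $\alpha\le C\le\beta$ and $C_n\le C_m+p_a$ for every arc $a=(m,n)$. The arc is *tight* if equality holds, and *slack* otherwise. The set $\Omega$ of cuts is compact, convex, and closed under $\vee$ and $\wedge$. By (1) it contains $\alpha$ and $\beta$. Put
$$F(C)=\sum_n s(n,C_n),\qquad F^*=\min_{C\in\Omega}F(C).$$
The dual problem (D) is to maximize $F(\beta)-2F(C)$ over $\Omega$. For zero lags and a common horizon, this is the dual of Joneja and Roundy written in terms of its extreme points.

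**Lemma 2 (Weak Duality).** *For every feasible solution of (P) and every cut $C$,*
$$\sum_n x(n,C_n)+\sum_{a=(m,n)}\big[y(a,C_m)-y(a,C_n-p_a)\big]=X+F(C),\tag{6}$$
*and every term on the left is non-negative. The objective of (P) equals $2X+F(\beta)$. Hence $X\ge-F^*$, and if $X=-F^*$ the solution is optimal and there is no duality gap.*

**Proof.** Sum (2) at $t=C_n$ over $n$, and use (3) and (4). For $C=\beta$ the bracketed terms vanish by (3), which gives the objective. □

For $0\le k\le N$ and $C\in\Omega$ define
$$g_k(C)=\min\{F(D):\ D\in\Omega,\ D_j=C_j\text{ for all }j\le k\}.$$
Then $F^*=g_0\le g_1\le\dots\le g_N=F$. We call $C$ *$k$-optimal* if $F(C)=g_k(C)$. A $k$-optimal cut is $j$-optimal for all $j\ge k$.

**Lemma 3.** *If $C$ and $D$ are $k$-optimal and $C_j\le D_j$ for all $j\le k$, then $C\wedge D$ and $C\vee D$ are $k$-optimal.*

**Proof.** In the first $k$ coordinates, $C\wedge D$ agrees with $C$ and $C\vee D$ agrees with $D$. So $F(C\wedge D)\ge F(C)$ and $F(C\vee D)\ge F(D)$. Since $F$ is separable, the sum of these two inequalities is an equality. □

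A *move* is a segment of cuts $C+\theta1_A$, $0\le\theta\le\Delta$, with $\Delta>0$ and $A\neq\emptyset$, all of whose points are $k$-optimal for $k=\min A$. We call $k$ the *leader* of the move. A *sweep* is a path from $\alpha$ to $\beta$ that consists of finitely many moves.

**Theorem 1.** *From a sweep one can construct, in finitely many operations, a continuous regular optimal solution of (P) with $X=-F^*$ and*
$$x(n,C_n)=g_n(C)-g_{n-1}(C)\qquad\text{for all $n$ and all $C$ on the sweep.}\tag{7}$$
*It has the following priority property. If $(x',y')$ is optimal and $x'(j,\cdot)=x(j,\cdot)$ for all $j<k$, then $x'(k,t)\le x(k,t)$ for all $t$.*

**Proof.** Subdivide the moves so that no moving coordinate meets one of its critical times in the interior of a move. Fix a move $C+\theta1_A$ with leader $k$. Let $E$ be the set of tight arcs with both ends in $A$; this set does not depend on $\theta$. For $S\subseteq A$ put
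$$f_S(\theta)=\sum_{n\in S}\big[s(n,C_n+\theta)-s(n,C_n)\big].$$

**Claim 1:** *Let $S\subseteq A\setminus\{k\}$. If no arc of $E$ leaves $S$, then $f_S$ is non-increasing. If no arc of $E$ enters $S$, then $f_S$ is non-decreasing.*

**Proof of Claim 1:** Let $0<\theta<\Delta$. The coordinates in $A$ are then interior to their bars. An arc with exactly one end in $A$ is slack, since its slack is a non-constant, non-negative affine function on $[0,\Delta]$.

Suppose that no arc of $E$ leaves $S$. Then $C+\theta1_A-\epsilon1_S$ is a cut for small $\epsilon>0$, and it has the same first $k$ coordinates as $C+\theta1_A$. By $k$-optimality, $f_S(\theta-\epsilon)\ge f_S(\theta)$. If $f_S(\theta_1)<f_S(\theta_2)$ for some $\theta_1<\theta_2<\Delta$, this inequality fails at the first point after $\theta_1$ where $f_S$ reaches $f_S(\theta_2)$. By continuity, $f_S$ is therefore non-increasing on $[0,\Delta]$. The second statement follows in the same way with $+\epsilon1_S$. **End of Proof of Claim 1.**

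**Claim 2:** *There are continuous non-decreasing functions $\eta_a(\theta)$ with $\eta_a(0)=0$, and with $\eta_a\equiv0$ for $a\notin E$, whose net outflow is $f_{\{n\}}$ at each $n\in A\setminus\{k\}$ and is $f_{\{k\}}-f_A$ at $k$.*

**Proof of Claim 2:** Let $K$ be a connected component of $(A,E)$, ignoring directions. Choose a root $r\in K$, taking $r=k$ if $k\in K$. If $k\notin K$, then $f_K\equiv0$ by Claim 1. Put $q_n=f_{\{n\}}(\Delta)$ for $n\in K\setminus\{r\}$, and choose $q_r$ so that $\sum_Kq_n=0$.

By the theorem of Gale (1957), a non-negative static flow on the arcs of $E$ in $K$ with net outflows $q$ exists provided that $\sum_Sq_n\le0$ for every $S\subseteq K$ that no such arc leaves. If $r\notin S$, this is the first part of Claim 1. If $r\in S$, it is the second part applied to $K\setminus S$. Take a basic static flow, supported on a spanning tree $\tau$ of $K$.

For an arc $a$ of $\tau$, let $S_a$ be the component of $\tau-a$ that does not contain $r$. Put $\eta_a=f_{S_a}$ if $a$ leaves $S_a$, and $\eta_a=-f_{S_a}$ otherwise. Arcs in none of the chosen trees get $\eta_a=0$.

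By (5), each $\eta_a$ is monotone. Also $\eta_a(\Delta)$ is the static flow on $a$, which is non-negative. Hence $\eta_a$ is non-decreasing. The net outflow is $f_{\{n\}}$ at $n\ne r$ and $f_{\{r\}}-f_K$ at $r$. The claim follows because $f_K\equiv0$ for every component that does not contain $k$. **End of Proof of Claim 2.**

For $a=(m,n)$, let $y(a,t)=0$ for $t\le\alpha_m$. In each successive move with $m\in A$, put
$$y(a,C_m+\theta)=y(a,C_m)+\eta_a(\theta).$$
Keep $y(a,\cdot)$ constant after $\beta_m$. This function is continuous and non-decreasing. Each of its pieces is a constant plus a signed sum of supply functions, shifted by signed sums of lags, so it is regular.

At every point $C$ of the sweep,
$$y(a,C_n-p_a)=y(a,C_m).\tag{8}$$
Indeed, $y(a,\cdot)$ increases only on intervals that coordinate $m$ traverses while $a$ is tight. A point $D$ of the sweep with $C_n-p_a<D_m=D_n-p_a<C_m$ would have $D_m<C_m$ and $D_n>C_n$, which is impossible on a monotone path. Taking $C=\beta$ in (8) completes the proof of (3).

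Set $x(n,\alpha_n)=g_n(\alpha)-g_{n-1}(\alpha)$ and define $x$ by (2). By (8) and Claim 2, during a move $x(n,C_n)$ changes by $f_A(\theta)$ if $n$ is the leader $k$, and is constant otherwise. The same is true of $g_n(C)-g_{n-1}(C)$, because during the move $g_j$ is constant for $j<k$ and equals $F$ for $j\ge k$. This proves (7).

Each coordinate of the sweep traverses its whole bar, so (7) gives (4). Also $X=g_N(\alpha)-g_0=-F^*$, so the solution is optimal. Applying (6) to an optimal cut shows that $\min_t x(n,t)=0$ for each $n$. The initial stocks can therefore be computed from $y$ alone.

Finally, let $(x',y')$ be optimal. Take $C$ on the sweep with $C_k=t$, and apply (6) for $(x',y')$ to a cut that attains $g_k(C)$. This gives
$$\sum_{j\le k}x'(j,C_j)\le g_k(C)-F^*=\sum_{j\le k}x(j,C_j),$$
which implies the priority property. □

## Section 4. Solving (P).

By Theorem 1 it is enough to construct a sweep. We advance coordinate 1 and follow a cheapest cut with that coordinate. The cheapest cut may jump. We fill each jump by holding coordinate 1 fixed and advancing coordinate 2 in the same way, and so on.

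We will need to minimize $F$ over the cuts whose coordinates lie in given finite sets $W_n$. We call this a *grid problem*. For each $w\in W_n$ consider the statement "$C_n\ge w$", weighted by the increment of $s(n,\cdot)$ from the preceding element of $W_n$. The constraints either fix the truth of a statement or are implications between two statements. So a grid problem is a minimum-weight closure problem. It is solved, or found infeasible, by one static minimum cut computation on $O(\sum_n|W_n|)$ nodes (Picard (1976)).

**The Sweep Algorithm**

Input: The network, the bars, the lags and the functions $s(n,t)$.

Output: The functions $x(n,t)$ and $y(a,t)$, and a cut.

**Step 1: Compute the Critical Times.** Find $Z_n$ for every $n$.

**Step 2: Compute a Sweep.** Call Connect$(1,\alpha,\beta)$.

**Step 3: Compute the Flows.** Apply the construction of Theorem 1.

**Step 4: Compute the Cut.** Solve the grid problem with the sets $Z_n$.

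Both procedures below receive an index $k$ and cuts $L\le U$ that agree in their first $k-1$ coordinates. We write
$$\Omega(t)=\{C\in\Omega:\ L\le C\le U,\ C_k=t\}.$$
By convexity this set is non-empty for $L_k\le t\le U_k$. Procedure Trace minimizes $F$ over $\Omega(t)$ for all of these $t$.

**Procedure Trace$(k,L,U)$**

Output: Times $L_k=t_0<\dots<t_r=U_k$, and a path $C^i(t)$ on each interval $[t_{i-1},t_i]$.

1. Let $W_n$ consist of those numbers in $[L_n,U_n]$ that belong to $Z_n$, or that equal $L_m+\pi^\tau_n-\pi^\tau_m$ or $U_m+\pi^\tau_n-\pi^\tau_m$ for some subtree $\tau$ containing $m$ and $n$.
2. For a subtree $\tau\ni k$, a *candidate* is a path with $C_n(t)=t+\pi^\tau_n-\pi^\tau_k$ for $n\in\tau$, and with $C_n(t)$ equal to a constant in $W_n$ for $n\notin\tau$. In the condition $C(t)\in\Omega(t)$, each constraint that depends on $t$ has the form $t\le c$ or $t\ge c$. Split $[L_k,U_k]$ at all possible thresholds $c$, for all $\tau$, and at the points of $Z_k$.
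3. On each resulting open interval, the feasible candidates do not depend on $t$. Those with the same $\tau$ differ in cost by constants. For each $\tau$ find a cheapest one, if there is any, by solving a grid problem for the nodes outside $\tau$.
4. Using Lemma 1, split the interval further so that no difference between the costs of these candidates changes sign on a part. On each part select a cheapest candidate, and extend it to the ends of the part.

**Procedure Connect$(k,L,U)$**

Output: A path from $L$ to $U$.

1. If $L=U$, return. If $L_k=U_k$, call Connect$(k+1,L,U)$ and return.
2. Call Trace$(k,L,U)$, and set $R\leftarrow L$.
3. For $i\leftarrow1$ to $r$ do the following.
   - Let $D(t)=C^i(t)\vee R$ for $t_{i-1}\le t\le t_i$.
   - Call Connect$(k+1,R,D(t_{i-1}))$.
   - Output the path $D(t)$, and set $R\leftarrow D(t_i)$.
4. Call Connect$(k+1,R,U)$.

**Theorem 2.** *Assume (1) and Properties I–VI, and let the supplies be continuous and regular. Then the Sweep Algorithm is finite. It computes an optimal solution of (D), and a continuous regular optimal solution of (P) with the priority property. The two have equal values.*

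**Proof.** We prove three claims.

**Claim 1:** *For each $t\in[L_k,U_k]$, some candidate evaluated at $t$ minimizes $F$ over $\Omega(t)$.*

**Proof of Claim 1:** Consider the connected components of the graph of tight arcs of a minimizer $C$. Call a component *loose* if it does not contain $k$ and has a node $n$ with $C_n\notin W_n$. Choose $C$ with the fewest components and, subject to that, the fewest loose components.

Suppose that $K$ is loose, and let $\sigma$ be a spanning tree of its tight arcs. On $K$ we have $C_n=v+\pi^\sigma_n$ for some $v$. By Line 1 of Trace, $v\notin Z_\sigma$ and $L_n<C_n<U_n$ for all $n\in K$. Change $v$ in a direction in which $\phi_\sigma$ does not increase. Stop as soon as a new arc becomes tight, or $v$ reaches $Z_\sigma$, or some $C_n$ reaches $L_n$ or $U_n$.

The result is again a minimizer. If a new arc is tight, it has fewer components. Otherwise $K$ is no longer loose. Both cases contradict the choice of $C$. So no component is loose, and we take $\tau$ to be a spanning tree of the tight arcs in the component of $k$. **End of Proof of Claim 1.**

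The same argument applies to the minimization of $F$ over $\Omega$, with no node $k$ and with $Z_n$ in place of $W_n$. Here a coordinate is at an end of its bar only if $v\in Z_\sigma$. Hence Step 4 finds an optimal cut.

**Claim 2:** *Trace is finite, and $C^i(t)$ minimizes $F$ over $\Omega(t)$ for all $t\in[t_{i-1},t_i]$.*

**Proof of Claim 2:** There are finitely many candidates, and their costs are continuous and regular, so Trace is finite. For interior $t$, optimality follows from Claim 1.

Let $t^*$ be an end of the interval. Then $C^i(t^*)\in\Omega(t^*)$, because $\Omega$ is closed. Join any $D\in\Omega(t^*)$ by a segment to $C^i(t')$, where $t'$ is interior. The point of this segment with $k$-th coordinate $t\ne t^*$ lies in $\Omega(t)$, so its cost is at least $F(C^i(t))$. Letting $t\to t^*$ gives $F(D)\ge F(C^i(t^*))$. **End of Proof of Claim 2.**

Call $(k,L,U)$ *admissible* if:

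- $L\le U$ are cuts that agree in their first $k-1$ coordinates;
- $L$ is $(k-1)$-optimal or equals $\alpha$;
- $U$ is $(k-1)$-optimal or equals $\beta$.

**Claim 3:** *On admissible input, Connect is finite, makes only admissible calls, and outputs a sequence of moves from $L$ to $U$.*

**Proof of Claim 3:** We use downward induction on $k$. If $k=N+1$, then $L=U$. If $L_k=U_k$, the call in Line 1 is admissible. So assume that $L_k<U_k$.

Fix $t\in[L_k,U_k]$, and let $C$ be a $k$-optimal cut whose first $k$ coordinates are $L_1,\dots,L_{k-1},t$. Then $C\vee L$ is $k$-optimal. This is trivial if $L=\alpha$, and follows from Lemma 3 otherwise. In the same way $(C\vee L)\wedge U$ is $k$-optimal, and it lies in $\Omega(t)$. Therefore every minimizer over $\Omega(t)$ is $k$-optimal. In particular every $C^i(t)$ is.

At the start of iteration $i$ we have $R\in\Omega(t_{i-1})$, and $R$ is $k$-optimal or equals $\alpha$. This holds for $i=1$. When it holds for $i$, Lemma 3 shows that $D(t)$ is a $k$-optimal point of $\Omega(t)$, so it also holds after the iteration. Hence the calls in Lines 3 and 4 are admissible, and the induction hypothesis applies to them. There are $r+1$ such calls.

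Each coordinate of $D(t)$ is constant or has the form $\max(t+c,R_n)$. The first $k-1$ coordinates are constant, and the $k$-th equals $t$. So $D(t)$ consists of at most $N$ moves with leader $k$. **End of Proof of Claim 3.**

The triple $(1,\alpha,\beta)$ is admissible, so Step 2 yields a sweep. Theorem 1 and Lemma 2 complete the proof. □

As an example, take two bars $[0,2]$, an arc $(1,2)$ with lag zero, and an arc $(2,1)$ with lag $p\in(0,1)$. Let $s(2,t)=1-|t-1|$, and let $s(1,t)$ be any supply function. The cuts satisfy $C_1-p\le C_2\le C_1$. Table 1 gives a sweep starting at $(0,0)$. Its third move fills a jump of the cheapest cut.

**Table 1: An Example**

| Move ends at | Leader | Flows on bar 2 |
|---|---|---|
| $(p,\,0)$ | 1 | None |
| $(1+p/2,\,1-p/2)$ | 1 | The supply is sent to bar 1 |
| $(1+p/2,\,1+p/2)$ | 2 | The supply is stored and then consumed |
| $(2,\,2)$ | 1 | The demand is met from bar 1 |

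## Section 5. Implementation and Running Time for Piecewise Polynomial Supplies.

Now let the supplies have $B$ polynomial pieces in all, of degree at most $d\ge1$. We let $Z_\tau$ consist of the ends of the domain of $\phi_\tau$, the breakpoints of its terms, and the zeros of its derivative on non-constant pieces. Then $|Z_\tau|\le dB+1$, so
$$Z:=\sum_n|Z_n|\le NQ(dB+1).$$

As it stands, the recursion could multiply the number of moves at each level. We prevent this by inserting one line after Line 1 of Connect.

> 1′. If $L\ne\alpha$, $U\ne\beta$, and no open interval $(L_n,U_n)$ meets $Z_n$, then output the path $L\vee(U-\theta\mathbf 1)$, with $\theta$ decreasing from $\max_n(U_n-L_n)$ to $0$, and return.

**Lemma 4.** *On admissible input, the path in Line 1′ consists of at most $N$ moves.*

**Proof.** Both $L$ and $U$ are $(k-1)$-optimal. The path lies between them and satisfies the arc constraints, so its points are cuts. Let $\Delta=\max_n(U_n-L_n)$, and let $A$ be the set of nodes that attain this maximum. The first segment of the path has direction $1_A$, and $\min A\ge k$.

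By the choice of $A$, arcs entering $A$ are slack at $L$, and arcs leaving $A$ are slack at $U$. Arcs within $A$ have the same slack at $L$ and at $U$. Let $K$ be a component of the graph of tight arcs within $A$. Then $L+\epsilon1_K$ and $U-\epsilon1_K$ are cuts for small $\epsilon>0$.

Put $f(\theta)=\sum_{n\in K}s(n,L_n+\theta)$. By $(k-1)$-optimality, $f(\epsilon)\ge f(0)$ and $f(\Delta-\epsilon)\ge f(\Delta)$. By (5) and the choice of the sets $Z_\tau$, $f$ is a monotone polynomial on $[0,\Delta]$. It cannot be strictly monotone, so it is constant.

Thus $F$ is constant on the first segment. All points of that segment are $(k-1)$-optimal, so it is a move. At its end either $U$ has been reached or $A$ has grown, and the argument repeats. □

Theorem 2 therefore remains true with Line 1′.

**Theorem 3.** *With Line 1′, the Sweep Algorithm computes optimal flows with $Q^{O(1)}d^2B$ polynomial pieces in all, each of degree at most $d$. It uses $(Qd)^{O(1)}B^4$ arithmetic operations, comparisons and extractions of real roots of polynomials of degree at most $d$. The implied constants are absolute, and $Q=2^{O(M)}$ for connected networks.*

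**Proof.** For a call of Connect, let $z=\sum_n|Z_n\cap(L_n,U_n)|$. Calls with the same $k$ produce non-overlapping portions of the sweep, so their values of $z$ sum to at most $Z$. Among those that call Trace, at most one has $L=\alpha$ and at most one has $U=\beta$. The others have $z\ge1$, by Line 1′. Summing over all calls of Trace,
$$\sum(z+1)\le N(2Z+2).\tag{9}$$

In one call of Trace, $w:=\sum_n|W_n|\le z+2N^2Q$. Each subtree contributes at most $2N+Mw$ thresholds. So Line 2 creates $Q^{O(1)}(z+1)$ intervals. On each of them, the at most $Q$ costs compared in Line 4 are polynomials of degree at most $d$. Hence $r\le Q^{O(1)}d(z+1)$.

The call of Connect that invoked Trace outputs at most $Nr$ moves itself, and makes $r+1$ further calls. After at most $N$ passages through Line 1, each of these returns, or outputs at most $N$ moves in Line 1′, or calls Trace. By (9) the sweep has $Q^{O(1)}d^2B$ moves.

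The subdivision in Theorem 1 adds at most $Z$ moves. After it, each move contributes at most one polynomial piece to each $y(a,\cdot)$ and each $x(n,\cdot)$. This proves the bound on the number of pieces.

A call of Trace solves $Q^{O(1)}(z+1)$ grid problems. Each takes $Q^{O(1)}(z+1)^3$ operations with a cubic maximum flow algorithm. By (9) the total is $(Qd)^{O(1)}B^4$. Steps 1, 3 and 4 and the remaining work in Step 2 fit within the same bound. □

The exponential factor cannot be removed. The network below is modelled on those of Zadeh (1973) and Disser and Skutella (2015). The recursion for the parabola is a form of the sawtooth identity used by Yarotsky (2017).

**Theorem 4.** *For all integers $r\ge k\ge2$ there is an instance with $M=4k$, $d=2$ and $B\le7r$ in which every piecewise analytic optimal flow has at least $2^{k-3}r\ge2^{M/4}B/56$ pieces. The network is connected and has no directed circuit, the lags are non-negative integers, and the horizon is common.*

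**Proof.** Let $\lambda=2^{k+1}$, and let $\rho(t)$ be the distance from $t$ to $\lambda\mathbb Z$. The nodes are $m_i$ and $n_i$ for $0\le i\le k$, and every bar is $[0,(r+1)\lambda]$. For $1\le i\le k$ there are four arcs:

- $(m_{i-1},m_i)$ and $(m_{i-1},n_i)$, with lag zero;
- $(m_i,n_{i-1})$ and $(n_i,n_{i-1})$, with lag $2^{i-1}$.

The order $m_0,\dots,m_k,n_k,\dots,n_0$ is topological. The supplies are
$$s(m_i,t)=-s(n_i,t)=2^{i+1}t\quad(i<k),\qquad s(m_k,t)=-\rho(t)^2,\qquad s(n_k,t)=\lambda\rho(t).$$
They have $2k+3r+4\le7r$ pieces.

*A lower bound on $F$.* For a cut $C$ put $\delta_i=C_{m_i}-C_{n_i}$. The arc constraints give
$$\delta_{i-1}\ge|\delta_i|-2^{i-1}.\tag{10}$$
Define $H_0\equiv1$ and
$$H_i(\delta)=H_{i-1}(\delta')+2^i\delta'+4^{i-1},\qquad\text{where }\delta'=|\delta|-2^{i-1}.$$
By induction, $H_i$ has Lipschitz constant at most $2^{i+1}-2$. So the right side increases with $\delta'$, and $H_i$ increases with $|\delta|$. With $\kappa=1+\sum_{i<k}4^i$, it follows from (10) that
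$$H_k(\delta_k)\le\kappa+\sum_{i<k}2^{i+1}\delta_i,\tag{11}$$
with equality if (10) is always an equality.

If $|\delta|\le2^i$, then $|\delta'|\le2^{i-1}$ and
$$H_i(\delta)-\delta^2=H_{i-1}(\delta')-\delta'^2.\tag{12}$$
Hence $H_k(\delta)\ge\delta^2$ for $|\delta|\le2^k$. By monotonicity, $H_k(\delta)\ge\rho(\delta)^2$ for all $\delta$. The function $\rho^2$ has period $\lambda$ and Lipschitz constant $\lambda$, so
$$\rho(C_{m_k})^2\le\rho(\delta_k)^2+\lambda\rho(C_{n_k}).$$
Together with (11), this gives $F(C)\ge-\kappa$.

*Optimal cuts.* Take $j\in\{1,\dots,r\}$ and a multiple $\delta$ of 4 with $|\delta|\le2^k$. Put $C_{n_k}=j\lambda$, $C_{m_k}=j\lambda+\delta$, and
$$C_{m_{i-1}}=\max(C_{m_i},C_{n_i}),\qquad C_{n_{i-1}}=\min(C_{m_i},C_{n_i})+2^{i-1}.$$
All coordinates lie in $[j\lambda-2^k,(j+1)\lambda]$. So $C$ is a cut, and (10) is always an equality. Here $\delta_2\in\{0,\pm4\}$, $\delta_1=\pm2$ and $\delta_0=1$. By (11) and (12), $F(C)=-\kappa$, so $C$ is optimal.

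The sum $C_{m_i}+C_{n_i}$ grows by $2^{i-1}$ from level $i$ to level $i-1$. Therefore
$$\{C_{m_1},C_{n_1}\}=\{c-2,c\},\qquad\text{where }c=C_{m_0}=j\lambda+2^{k-1}+\delta/2.$$
When $\delta$ increases by 4, $c$ increases by 2 and $\delta_2$ changes by $\pm4$. Thus $\delta_1$ changes sign.

*Optimal flows.* By Theorem 2 every optimal solution has $X=-F^*$. So every term on the left of (6) vanishes at each of these cuts. For $\delta>-2^k$ this gives $x(m_0,c-2)=x(m_0,c)=0$. The two arcs out of $m_0$ therefore carry 4 units in all during $[c-2,c]$. By (6) again, $(m_0,n_1)$ carries none of them if $\delta_1=2$, and $(m_0,m_1)$ carries none if $\delta_1=-2$.

For each $j$, the cumulative flow on $(m_0,m_1)$ is thus alternately constant and non-constant on $2^{k-1}$ consecutive intervals. Group these into adjacent pairs. No analytic piece contains a whole pair, and no point belongs to more than two pairs. Hence there are at least $2^{k-3}r$ pieces. □

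## Section 6. Arc and Storage Capacities.

A *capacitated* arc $a=(m,n)$ has a continuous, non-decreasing, regular cumulative capacity $u(a,t)$. This function is zero up to $\max(\alpha_m,\alpha_n-p_a)$ and constant from $\min(\beta_m,\beta_n-p_a)$ on. In addition to (3), we require $u(a,t)-y(a,t)$ to be non-decreasing. Condition (1) is not assumed for capacitated arcs.

**Theorem 5.** *If some or all arcs are capacitated, a finite algorithm computes a continuous regular optimal solution with the priority property. If the network is connected and the supplies and capacities have $B$ polynomial pieces of degree at most $d$, the solution has $2^{O(M)}d^2B$ pieces and is found in $2^{O(M)}d^{O(1)}B^4$ operations.*

**Proof.** We use the usual static device for removing capacities. Replace each capacitated arc $a=(m,n)$ by a new bar $e$ with interval
$$[\max(\alpha_m,\alpha_n-p_a),\ \max(\beta_m,\beta_n-p_a)]$$
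and supply $u(a,\cdot)$. Add an arc $(e,m)$ with lag zero and an arc $(e,n)$ with lag $p_a$, and subtract $u(a,\cdot)$ from $s(m,\cdot)$.

The new instance satisfies (1). The solutions of the capacitated problem correspond exactly to its solutions with no stock on the new bars: $(e,n)$ carries $y(a,\cdot)$, and $(e,m)$ carries $u(a,\cdot)-y(a,\cdot)$.

Number the new bars after the $N$ old ones, and run the Sweep Algorithm. For $C$ on the sweep, obtain a cut $D$ by lowering each new coordinate to $D_e=\max(C_m,C_n-p_a)$. The capacities are non-decreasing, so $F(D)=g_N(C)$. By (6) and (7),
$$\sum_{n\le N}x(n,C_n)+\sum_e x(e,D_e)\le g_N(C)-F^*=\sum_{n\le N}x(n,C_n).$$
Hence $x(e,D_e)=0$. As $C$ traverses the sweep, $D_e$ traverses bar $e$, so the new bars hold no stock. The new instance has at most $2M$ arcs and $O(B)$ pieces, and Theorems 2 and 3 apply. □

In the rest of this section we assume one more property, and allow the corresponding operations.

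**Property VII.** Linear functions are regular. If $f(t)$ is regular, then so is $f(c\pm t)$ for every real $c$.

An *earliest arrival flow* maximizes the net amount delivered from a source to a sink by time $t$, simultaneously for all $t\in[0,T]$.

**Corollary.** *Assume Properties I–VII. In a network with one source, one sink, capacitated arcs, real lags and unlimited storage, a finite algorithm computes a regular earliest arrival flow. For connected networks with piecewise polynomial capacities, the bounds of Theorem 5 hold.*

**Proof.** Number the sink 1 and the source 2. Extend the source bar to $[-1,T]$, and supply it uniformly on $[-1,0]$ with the total capacity $V$ of all arcs. All other supplies are zero. The optimal solutions are then the feasible flows with no initial stock. By the priority property, the computed one maximizes $x(1,t)$ for every $t$.

No material is left at intermediate nodes. Indeed, in the instance built in Theorem 5, every cut with $C_2=T$ has
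$$F(C)=V+\sum_a[u(a,C_e)-u(a,C_m)]\ge V=F(\beta).$$
So $g_2(\beta)=F(\beta)$, and (7) gives $x(n,T)=0$ for $n>2$. □

**Theorem 6.** *Assume Properties I–VII, and let all arcs be capacitated. Add to (P) the constraints $x(n,t)\le b(n,t)$, where each $b(n,\cdot)$ is continuous, regular and strictly positive. Each initial and final stock may also be confined to a given closed interval. Then a finite algorithm either finds a continuous regular optimal solution or shows that the problem is infeasible.*

**Proof.** Let $h=\frac12\min_{n,t}b(n,t)$. Divide each bar into finitely many *cells*, so that in each cell the variation of the supply plus the capacity of the incident arcs is at most $h$. By (2) and the arc capacities alone, the stock then varies by at most $h$ within a cell.

Label each cell *low* or *high*. Require the stock at its left end to be at most $h$ if it is low, and at least $h$ if it is high. Every feasible solution obeys some labelling, so it suffices to solve the problem for each labelling and keep the best result.

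Fix a labelling. In low cells the constraint $x\le b$ is redundant, and in high cells $x\ge0$ is redundant. The stock at each cell end is confined to an interval $[h^-,h^+]\subseteq[0,b(n,t)]$; if one of these is empty, discard the labelling. Split the arcs by time so that each joins one cell to one cell. We build an auxiliary instance with capacitated arcs and unlimited storage.

*Cells.* A low cell $[l,r]$ of bar $n$ becomes a bar with stock $x(n,t)$. A high cell becomes a bar $[-r,-l]$ with stock $b(n,-t)-x(n,-t)$. This stock obeys (2) with supply $b(n,-t)-s(n,-t)$, up to a constant, and with the reflected flows $y(a,\infty)-y(a,-t)$. Arc directions are unchanged.

*Arcs.* Arcs between low cells are kept. Arcs between high cells are reflected and get lag $-p_a$. An arc between cells of different labels is replaced by two copies, one into and one out of a new *relay* bar with no supply. Each copy has the capacity of the arc as seen from its own cell, reflected if that cell is high. The lags are chosen so that all arrivals at the relay precede all departures.

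*Cell ends.* Extend the bar of each cell by a unit interval, called a stub, at each end. The stock at the boundary between two consecutive cells is represented by a shipment from the adjoining stub of the earlier cell to that of the later cell. A shipment in $[h^-,h^+]$ is modelled by a demand $h^-$ on the sending stub, a supply $h^-$ on the receiving stub, and an arc of capacity $h^+-h^-$, all spread uniformly. A high cell also gets a uniform supply $b(n,r)$ on its first stub and a uniform demand $b(n,l)$ on its last.

*Ends of the original bars.* Add a bar $o=[0,2]$. During $[0,1]$ it has uniform supply $V=\sum_nb(n,\alpha_n)$ and ships the initial stocks. During $[1,2]$ it receives the final stocks and has uniform demand $V+\sum_ns(n,\beta_n)$. The total net supply of the auxiliary instance is then zero.

A solution that obeys the labelling gives an auxiliary solution with no initial stock and with $x(o,1)=V-X$. To see this, make all shipments uniformly. On each stub, and on each half of $o$, the stock is then linear between non-negative values.

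Conversely, consider an auxiliary solution with no initial stock. It has no final stock, since the total net supply is zero. So the stocks at the cell ends agree with the shipments, and the two copies of a relayed arc carry the same total $q$. Undo the reflections, and replace the flows on both copies by
$$\max\{0,\ u(a,t)-u(a,\infty)+q\}\quad\text{if the tail is low},\qquad\min\{u(a,t),\ q\}\quad\text{if the tail is high}.$$
These are the pointwise least and greatest cumulative flows of total $q$ that respect the capacity. The replacement can only raise the original stock in low cells and lower it in high cells, and it changes no stock at a cell end. We obtain a feasible solution that obeys the labelling, with $X=V-x(o,1)$. Continuity and regularity are preserved.

Now apply Theorem 5 to the auxiliary instance, with $o$ numbered first. If its optimal initial stock is positive, the labelling is infeasible. Otherwise the priority property maximizes $x(o,1)$ among the solutions with no initial stock. This minimizes $X$, and hence the objective $2X+\sum_ns(n,\beta_n)$. □

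Theorem 6 includes the maximum flow problem with regular arc capacities and positive regular storage bounds. Give the source an ample early supply, give the sink an ample late demand and no outgoing arcs, give both ample storage, and allow initial stock only at the sink.

## Section 7. Conclusions.

Finiteness of the problem of Joneja and Roundy requires neither a tree nor commensurable lags. For piecewise polynomial supplies of fixed degree $d\ge2$ on connected networks, the worst-case number of pieces of an optimal flow is $2^{\Theta(M)}B$. In particular, no algorithm that lists the pieces can run in polynomial time. For $d=1$ the methods of Hoppe and Tardos remain preferable to ours.

Several questions are left open. Our running times count real operations, not bit operations. The lower bound uses non-zero lags, and we do not know whether it holds without them. Theorem 6 asserts only finiteness, and does not cover storage bounds that reach zero. Finally, we have not shown that the augmenting path algorithms of earlier authors terminate on regular data.

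## References

Anderson, E. J., P. Nash and A. B. Philpott (1982). A class of continuous network flow problems. *Mathematics of Operations Research* 7, 501–514.

Bach, F. (2019). Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175, 419–459.

Bläsius, T., A. Feilhauer and J. Westenfelder (2023). Dynamic flows with time-dependent capacities. arXiv:2302.07657.

Disser, Y. and M. Skutella (2015). The simplex algorithm is NP-mighty. *Proceedings of SODA 2015*.

Fleischer, L. and É. Tardos (1998). Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters* 23, 71–80.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1073–1082.

Hoppe, B. and É. Tardos (2000). The quickest transshipment problem. *Mathematics of Operations Research* 25, 36–62.

Joneja, D. and R. Roundy. A continuous-time network flow problem arising from machine scheduling: an algorithm. Manuscript, Columbia University and Cornell University.

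Koch, R. and E. Nasrabadi (2014). Flows over time in time-varying networks: optimality conditions and strong duality. arXiv:1401.6053.

Möhring, R. H., A. S. Schulz, F. Stork and M. Uetz (2001). On project scheduling with irregular starting time costs. *Operations Research Letters* 28, 149–154.

Ogier, R. G. (1988). Minimum-delay routing in continuous-time dynamic networks with piecewise-constant capacities. *Networks* 18, 303–318.

Philpott, A. B. (1990). Continuous-time flows in networks. *Mathematics of Operations Research* 15, 640–661.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1268–1272.

Pullan, M. C. (1997). A study of general dynamic network programs with arc time-delays. *SIAM Journal on Optimization* 7, 889–912.

Sheridan, K. and S. Chawla (2024). Faster feasibility for dynamic flows and transshipments on temporal networks. arXiv:2411.04906.

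Sourd, F. (2005). Optimal scheduling of a sequence of tasks with general completion costs. *European Journal of Operational Research* 165, 82–96.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Weiss, G. (2008). A simplex based algorithm to solve separated continuous linear programs. *Mathematical Programming* 115, 151–198.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 255–266.
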